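# The Critical Length Scale of Isomorphism-Invariant Gaussian Processes on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a heat or Matérn kernel over all relabelings of the nodes gives a Gaussian process prior on isomorphism classes of graphs. Borovitskiy, Karimi, Somnath and Krause proved that evaluating the averaged kernel exactly is at least as hard as graph isomorphism, and asked for efficient approximations. We determine when approximations with small relative error exist. For graphs with $n$ nodes and fixed maximum degree $D\ge3$, there is an explicit critical length scale $\kappa_c=\sqrt2\,(\gamma_Dn)^{-1/(2D+2)}$. Above $(1+\varepsilon)\kappa_c$, a deterministic feature map of polynomial size and cost approximates the kernel on all pairs of graphs at once. Below $(1-\varepsilon)\kappa_c$, approximation within a factor $\exp(n^c)$ is NP-hard and, unconditionally, $\exp(n^c)$ features are necessary. We also locate the threshold for growing degrees and for Matérn kernels. In the language of approximate counting, this is a sharp computational phase transition for the partition function of graph matching.

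## 1 Introduction

A model of molecules or networks should not depend on how the nodes are numbered. Borovitskiy et al. (2023) obtained Gaussian process priors with this property by averaging heat and Matérn kernels on labeled graphs over node permutations. In their experiment on small molecules, averaging improved predictions considerably. However, the average has up to $n!$ terms. They proved that computing it exactly would solve graph isomorphism, and left efficient approximation open.

We answer this question for relative error. An absolute error bound says little here, because averaging can make even the variances exponentially small.

The answer depends on the length scale $\kappa$. Fix a degree bound $D\ge3$, let $\tau\in(0,1)$ solve $1-\tau=e^{-D\tau}$, and put
$$
\gamma_D=\left(\frac{\tau^{D-1}(1-\tau)}{D!}\right)^{1/D},\qquad \kappa_c=\sqrt2\,(\gamma_Dn)^{-1/(2D+2)}.\tag{1}
$$
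For example, $\gamma_3\approx0.206$ and $\gamma_4\approx0.167$. The table summarizes our results. In it, $\varepsilon>0$ is an arbitrarily small constant, $\beta=\log\coth(\kappa^2/2)$, and $\kappa_{\rm eff}^{-2}=\kappa^{-2}+\binom n2/(2\nu)$.

| Graphs | Kernel | Tractable | NP-hard |
|---|---|---|---|
| fixed $D\ge3$ | heat | $\kappa\ge(1+\varepsilon)\kappa_c$ | $\kappa\le(1-\varepsilon)\kappa_c$ |
| fixed $D\ge3$ | Matérn-$\nu$ | $\kappa_{\rm eff}\ge(1+\varepsilon)\kappa_c$ | $\kappa_{\rm eff}\le(1-\varepsilon)\kappa_c$ |
| $3\le D\le n^{1-\varepsilon}$ | heat | $\beta\le(1-\varepsilon)\frac{\log(n/D)}{D+1}$ | $\beta\ge(1+\varepsilon)\frac{\log(n/D)}{D+1}$ |
| all graphs | heat | $\beta\le n^{-1-\varepsilon}$ | $\beta\ge n^{-1+\varepsilon}$ |

### 1.1 Invariant Kernels on Spaces of Graphs

Let $\mathcal U_{n,D}$ be the set of undirected loopless graphs on $n$ nodes with degrees at most $D$. We identify a graph $x$ with its edge set. We write $|x|$ for its number of edges and $x\oplus y$ for the symmetric difference.

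Labeled graphs form a hypercube of dimension $d=\binom n2$. Its heat kernel, scaled to unit variance, is $\tanh(\kappa^2/2)^{|x\oplus y|}$ (Kondor and Lafferty, 2002). The invariant version of this kernel is
$$
k_\beta(x,y)=\frac1{n!}\sum_{\sigma\in S_n}e^{-\beta|\sigma(x)\oplus y|},\qquad e^{-\beta}=\tanh(\kappa^2/2).\tag{2}
$$
Long length scales correspond to small $\beta$.

The invariant Matérn kernel $k_{\nu,\kappa}$ is the same average of the kernel $(2\nu/\kappa^2+\boldsymbol\Delta)^{-\nu}$, again scaled to unit variance before averaging. Here $\boldsymbol\Delta$ is the unnormalized Laplacian of the hypercube.

### 1.2 Tractable and Hard Kernels

An approximation used in a Gaussian process should itself be an invariant, positive semidefinite kernel. We build this into the definition.

**Definition.** A family of kernels $k$ on $\mathcal U_{n,D}$ is *tractable* if, for every $\delta\in[n^{-\log n},1)$, there is an isomorphism-invariant map $\phi$ of dimension $\operatorname{poly}(n/\delta)$, computable deterministically in $\operatorname{poly}(n/\delta)$ operations, such that
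$$
(1-\delta)\,k(x,y)\le\langle\phi(x),\phi(y)\rangle\le(1+\delta)\,k(x,y)\qquad\text{for all }x,y\in\mathcal U_{n,D}.
$$
It is *NP-hard* if, for some $c>0$, computing $\log k(x,y)$ to additive error $n^c$ is NP-hard.

The parameters $D,\beta,\nu,\kappa$ are polynomial-time computable functions of $n$, and $\varepsilon\in(0,1)$ is fixed. The combinatorial part of our algorithm runs in the bit model. For the closed-form weights that depend on the hyperparameters, we count arithmetic operations and evaluations of elementary functions.

### 1.3 Previous Work and Contribution

Gärtner et al. (2003) observed that kernels separating all isomorphism classes are at least as hard as graph isomorphism. Borovitskiy et al. (2023) applied this to (2) and proposed a Monte Carlo estimate. Invariant kernels were later studied in Bayesian optimization by Brown et al. (2024) and Doumont et al. (2025). Eremeev et al. (2026) gave a subexponential algorithm for heat and Matérn kernels on a different quotient space, that of matchings.

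The closest algorithm we know is that of Barvinok and Soberón (2016) for graph homomorphisms with multiplicities. With all multiplicities equal to one, it approximates (2) in quasi-polynomial time for $\beta\le c/D$, where $c$ is a small constant. For $3\le D\le n^{1-\varepsilon}$, our algorithm is polynomial and its range is larger by a factor of order $\log n$. No further constant factor can be gained unless $\mathrm P=\mathrm{NP}$.

As $\beta\to\infty$, (2) determines the graph edit distance. For the complexity of that problem, see Arvind et al. (2012), O'Donnell et al. (2014) and Dahan et al. (2026). The model for a sharp threshold in approximate counting is the hard-core gas (Weitz, 2006; Sly, 2010). Davies and Perkins (2021) found a threshold for independent sets of a given size. As in our result, it is governed by the clique $K_{D+1}$, and their reduction adds disjoint cliques to the instance.

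We use several known tools. Proposition 1 is a Fortuin–Kasteleyn expansion. Lemma 9 combines the canonical cluster expansion (Pulvirenti and Tsagkarogiannis, 2012; Davies et al., 2021) with Taylor truncation (Barvinok, 2016). The auxiliary Lemma 10 applies standard independent-set reductions to the gadgets of Cai et al. (1992), in the spirit of O'Donnell et al. (2014) and Atserias and Dawar (2019).

*Our contributions* are (1) a deterministic feature map with uniform relative error, valid up to the critical length scale; (2) matching NP-hardness; (3) a matching unconditional bound on the number of features; and (4) the resulting threshold for Matérn kernels.

## 2 Long Length Scales

We first write the kernel in terms of subgraph counts. For a graph $G$ without isolated nodes, let $v(G)$ be its number of nodes and $\operatorname{aut}(G)$ its number of automorphisms. Let $N_G(x)$ be the number of subgraphs of $x$ isomorphic to $G$, not necessarily induced. Write $(n)_v=n(n-1)\cdots(n-v+1)$ and $u=e^{2\beta}-1$.

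**Proposition 1.** *Summing over isomorphism classes $G$ with at most $n$ nodes, including the empty graph,*
$$
k_\beta(x,y)=e^{-\beta(|x|+|y|)}\sum_G w_\beta(G)N_G(x)N_G(y),\qquad w_\beta(G)=\frac{\operatorname{aut}(G)\,u^{|G|}}{(n)_{v(G)}}.\tag{3}
$$

*Proof.* We have $|\sigma(x)\oplus y|=|x|+|y|-2|\sigma(x)\cap y|$. Moreover, $(1+u)^{|\sigma(x)\cap y|}$ is the sum of $u^{|F|}$ over all $F\subseteq x$ with $\sigma(F)\subseteq y$. For uniform $\sigma$, this inclusion has probability $\operatorname{emb}(F,y)/(n)_{v(F)}$, where $\operatorname{emb}(F,y)=\operatorname{aut}(F)N_F(y)$ counts injective homomorphisms. ∎

The graphs $G$ that dominate (3) can have polynomially many edges, so truncating by size does not work. We show instead that they consist almost entirely of small components, and that these are either sparsely placed or complete graphs $K_{D+1}$. Copies of such graphs can be counted approximately.

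### 2.1 A Feature Map of Polynomial Size

**Theorem 2.** *The kernel $k_\beta$ is tractable on $\mathcal U_{n,D}$ under either of the following conditions:*

- **(E1)** *$D\ge3$ is fixed and $e^{\beta(D+1)}\le(1-\varepsilon)\gamma_Dn$;*
- **(E2)** *$D$ is arbitrary and $\beta D^2e^{\beta(D+1)}\le n^{1-\varepsilon}$.*

*The features have the form $\phi_G(x)=e^{-\beta|x|}w_\beta(G)^{1/2}\tilde N_G(x)$, where the numbers $\tilde N_G(x)$ do not depend on $\beta$ and satisfy $0\le\tilde N_G(x)\le(1+\delta/4)N_G(x)$. Under (E1), the kernel also has a deterministic fully polynomial-time approximation scheme, with no restriction on $\delta$.*

*Proof.* See Appendix A. ∎

### 2.2 Sampling and Inference

Theorem 2 gives a sample of the prior on all isomorphism classes at once:
$$
\tilde f(x)=\sum_G\xi_G\,\phi_G(x),\qquad \xi_G\overset{\text{i.i.d.}}{\sim}\mathrm N(0,1).
$$
For any $p$ inputs, the exact and approximate kernel matrices satisfy $|\tilde{\mathbf K}_{ij}-\mathbf K_{ij}|\le\delta(\mathbf K_{ii}\mathbf K_{jj})^{1/2}$. Hence
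$$
-p\delta\operatorname{diag}(\mathbf K)\preceq\tilde{\mathbf K}-\mathbf K\preceq p\delta\operatorname{diag}(\mathbf K).
$$
This also holds for adaptively chosen inputs. The numbers $\tilde N_G(x)$ can be reused while tuning the length scale within the tractable range.

**Remark.** Averaging over random permutations does not achieve this. Let $x,y$ be edge-disjoint perfect matchings. A uniform permutation produces at least $j$ common edges with probability at most $1/j!$. With polynomially many samples, the estimate is therefore at most $e^{-\beta n+2\beta\log n}$ with high probability. But (3) gives $k_\beta(x,y)\ge e^{-\beta n}\sum_{j\le n/2}(u/2)^j/j!$. For $\kappa=n^{-a}$ with small $a>0$, which is in the tractable range, the estimate is too small by a factor $\exp(n^{\Omega(1)})$.

## 3 Short Length Scales

The constant $\gamma_D$ comes from graphs that consist mostly of disjoint copies of $K_{D+1}$. Under (E1), a positive fraction of these cliques stays unaligned, so the rest of the graph has many nodes to which it can be mapped. Past the threshold, the cliques align with each other. The rest of one graph must then be matched to the rest of the other, and a hard instance can be placed there.

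**Theorem 3.** *The kernel $k_\beta$ is NP-hard on $\mathcal U_{n,D}$ under either of the following conditions:*

- **(H1)** *$D\ge3$ is fixed and $e^{\beta(D+1)}\ge(1+\varepsilon)\gamma_Dn$;*
- **(H2)** *$3\le D\le n^{1-\varepsilon}$ and $\beta(D+1)\ge(1+\varepsilon)\log(n/D)$.*

*Proof.* See Appendix B. ∎

The same mechanism rules out small feature maps, however they are computed.

**Theorem 4.** *Under (H1) there is $c>0$ such that, for large $n$, every matrix whose entries are within a factor $2$ of $(k_\beta(x,y))_{x,y\in\mathcal U_{n,D}}$ has rank at least $\exp(n^c)$.*

*Proof.* We exhibit a large diagonally dominant submatrix. See Appendix B. ∎

**Corollary.** *The three heat kernel rows of the table hold.*

*Proof.* We may change $\varepsilon$ when applying Theorems 2 and 3. The first row follows from (E1) and (H1), since $\kappa_c\to0$ and $\tanh t\sim t$. In the third row, the upper bound on $\beta$ gives $\beta D^2e^{\beta(D+1)}\le n^{1-\varepsilon^2}\log n$, and the lower bound is (H2). For the last row, use (E2) with $D=n-1$ and (H2) with $D=\lfloor n^{1-\varepsilon/2}\rfloor$. ∎

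## 4 Matérn Kernels

A Matérn kernel is a mixture of heat kernels. Its complexity is decided by the effective length scale $\kappa_{\rm eff}$, where $\kappa_{\rm eff}^{-2}=\kappa^{-2}+d/(2\nu)$.

**Theorem 5.** *Fix $D\ge3$. Suppose that $\nu\ge1/2$ and that $\nu$, $\kappa$ and $1/\kappa$ are polynomially bounded in $n$. If $\kappa_{\rm eff}\ge(1+\varepsilon)\kappa_c$, then $k_{\nu,\kappa}$ is tractable on $\mathcal U_{n,D}$. If $\kappa_{\rm eff}\le(1-\varepsilon)\kappa_c$, then it is NP-hard and the conclusion of Theorem 4 holds for it.*

*Proof.* See Appendix C. ∎

In particular, the usual choices $\nu=1/2,3/2,5/2$ are hard at every such length scale. For constant $\kappa$, the transition occurs at $\nu\sim d\,(\gamma_Dn)^{-1/(D+1)}$. The scaling $\nu=d/2+O(1)$, which Borovitskiy et al. (2023) adopted on empirical grounds, is then on the tractable side.

## 5 Discussion and Conclusion

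On graphs of bounded degree, one length scale marks both the computational threshold and the threshold for the number of features. Above it, the invariant prior is approximately a linear model in polynomially many subgraph counts. Below it, no small linear model reproduces the covariances to relative error.

These results are asymptotic and concern worst-case inputs. The exponents of our polynomials are large, and we report no experiments. For $D=n^{1-o(1)}$ we determine the critical $\beta$ only up to a factor $n^{o(1)}$. We have not treated directed graphs or the subgroups of $S_n$ that preserve atom types. Finally, our lower bounds do not exclude additive approximation of the correlation $k(x,y)/\sqrt{k(x,x)k(y,y)}$ below the critical length scale. We leave that question open.

## A Long Length Scales

Throughout the appendices, $n$ is large, $q=D+1$ and $\Lambda=e^{\beta q}$. Thus $e^{2\beta\binom q2}=\Lambda^D$. Unless stated otherwise, constants depend only on $\varepsilon$, and on $D$ when it is fixed. We write $h$ for the binary entropy in nats.

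Under (E1) and (H1), a *crystal* is a subgraph isomorphic to $K_q$. By the degree bound, a crystal is a whole connected component. Under (E2), no subgraph is called a crystal.

### A.1 Subgraphs With and Without Crystals

For graphs $x',y'$ on $m\le n$ nodes with degrees at most $D$, define
$$
W(F)=\frac{u^{|F|}\operatorname{emb}(F,y')}{(m)_{v(F)}},\qquad Z^\circ(x',y')=\sum_{F\subseteq x'\text{ crystal-free}}W(F).
$$

**Lemma 6.** *Assume (E2), or assume that $D$ is fixed and $\Lambda\le n$. There is a rational constant $\eta\in(0,1)$ such that the following hold with $\omega=n^{1-\eta}$.*

*(a) For every node $o$ of $x'$ and every $v\ge2$, we have $D^{v-1}\sum_Tu^{|T|}\le\omega^{v-1}$. The sum is over connected subgraphs $T$ with $v$ nodes that contain $o$ and are not crystals.*

*(b) $1\le Z^\circ(x',y')\le\sum_{F\subseteq x'\text{ crystal-free}}2^{v(F)}W(F)\le e^{120\omega}$.*

*Proof.* (a) Any $v$ nodes span at most
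$$
\min\{v(v-1)/2,\ Dv/2\}\le q(v-1)/2\tag{4}
$$
edges. At most $(eD)^{v-1}$ subtrees with $v$ nodes contain $o$ (Borgs et al., 2013).

Assume (E2). Fix such a tree, and suppose that its nodes span $l$ edges. The sum of $u^{|T|}$ over subgraphs that have it as a spanning tree is
$$
\left(\frac u{1+u}\right)^{v-1}(1+u)^l\le(2\beta\Lambda)^{v-1}.
$$
So the quantity in (a) is at most $(2e\beta D^2\Lambda)^{v-1}$, and any $\eta<\varepsilon$ works.

Now let $D$ be fixed. If $T$ is not a crystal, the ratio of $|T|$ to $q(v-1)/2$ is at most $1-q^{-2}$. Indeed, it is at most $v/q$ for $v<q$, at most $1-2/(qD)$ for $v=q$, and at most $D(q+1)/q^2$ for $v>q$. Hence $u^{|T|}\le n^{(1-q^{-2})(v-1)}$. There are at most $(eD)^{v-1}2^{Dv/2}$ choices of $T$, so $\eta=1/(2q^2)$ works.

(b) The empty graph contributes $1$, and we may assume $m\geq1$. A connected $T$ has $\operatorname{emb}(T,y')\le mD^{v(T)-1}$. Also $(m)_v\ge(m/e)^v$ and $v(T)\le2(v(T)-1)$. Therefore
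$$
2^{v(F)}W(F)\le\prod_{T\text{ component of }F}u^{|T|}(30D/m)^{v(T)-1}.
$$
Put $L=\max\{1,60\omega/m\}$ and assign each component to its smallest node. Since $\sum_T(v(T)-1)\le m$, part (a) bounds the sum over $F$ by
$$
L^m\Big(1+\sum_{l\ge1}\Big(\frac{30\omega}{Lm}\Big)^l\Big)^m\le e^{60\omega}e^{60\omega}.\qquad∎
$$

The next quantity compares leaving $i$ out of $N$ cliques unaligned with aligning all of them:
$$
R(N,i)=\binom Ni\frac{(qi)!}{i!\,(q!)^i}\,\Lambda^{-Di}.
$$

**Lemma 7.** *For fixed $D\ge3$, uniformly in $1\le i\le N$,*
$$
\log R(N,i)\le Di\log(\gamma_DqN/\Lambda)+O(\log N).
$$
*For $i=\lfloor\tau N\rfloor$, equality holds up to $O(\log N)$.*

*Proof.* Put $z=i/N$ and $f(z)=h(z)/z+D\log z$. Stirling's formula gives
$$
\log R(N,i)=i\big[f(z)-D-\log D!+D\log(qN/\Lambda)\big]+O(\log N).
$$
We have $f'(z)=(Dz+\log(1-z))/z^2$, so $f$ is maximized at $\tau$. There $f(\tau)=(D-1)\log\tau+D(1-\tau)$. By (1), $f(\tau)-D-\log D!=D\log\gamma_D$. ∎

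### A.2 Typical Subgraphs

Put $\theta=\eta/3$, $K_0=\lceil2/\theta\rceil+1$ and $K=\lceil C_0\log(n/\delta)/\log n\rceil$, where $C_0$ is a large constant. A connected graph that is not a crystal is *small* if it has at most $K_0$ nodes, and *large* otherwise. There are $O(1)$ small isomorphism types. Let $d_T(x)$ be the largest number of copies of $T$ in $x$ that contain one given node.

Suppose that $G$ has $j$ crystals and $r_T$ components of each small type $T$. Call $G$ *typical for $x$* if $x$ has at least $j$ crystals and the following hold, where $x'$ is $x$ with the nodes of $j$ crystals removed:

1. The large components of $G$ have at most $K$ nodes in total.
2. For each small $T$, either $r_T\le K$ or $0<r_Td_T(x')\le n^{-\theta}N_T(x')$.

This depends only on the isomorphism classes of $G$ and $x$. In particular, it involves neither $y$ nor $\beta$.

**Lemma 8.** *Under (E1) or (E2), there is $c_1>0$ such that, for all $x,y$, the classes $G$ that are not typical for $x$ contribute at most a fraction $\delta/8+e^{-c_1n}$ of the sum (3).*

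*Proof.* Choose $F\subseteq x$ with probability proportional to $u^{|F|}\operatorname{emb}(F,y)/(n)_{v(F)}$. We must bound the probability that $F$ is not typical.

*Step 1: crystals leave linearly many nodes uncovered.* This is trivial under (E2), so assume (E1). Let $x$ and $y$ have $a$ and $b$ crystals. The total weight of all $F$ with $j$ crystals is $A_jZ^\circ(x',y')$, where $x',y'$ have $j$ crystals removed and
$$
A_j=\binom aj\binom bj\frac{j!\,(q!)^j\,u^{\binom q2j}}{(n)_{qj}}.
$$
Suppose that $j\le\min\{a,b\}$ and $n-qj<cn$, where $c<1/2$. Then $a-j$ and $b-j$ are below $cn$, so both binomial coefficients are at most $e^{h(c)n}$. Take $i=\lfloor\tau j\rfloor$. We have $\binom a{j-i},\binom b{j-i}\ge\binom ji$ and $(n)_{qj}/(n)_{q(j-i)}\ge(qi)!$. Hence
$$
A_{j-i}/A_j\ge e^{-2h(c)n}R(j,i).
$$
Since $\gamma_Dqj/\Lambda\ge(1-c)/(1-\varepsilon)$, Lemma 7 shows that this ratio is $e^{\Omega(n)}$ for a small enough constant $c$. By Lemma 6(b), the factors $Z^\circ$ change it by $e^{o(n)}$. Thus $n-qj\ge cn$ except with probability $e^{-\Omega(n)}$.

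*Step 2: other components are rare.* Condition on the set of crystals of $F$, with $m=n-qj\ge cn$. The rest $F'$ of $F$ has law $W/Z^\circ(x',y')$. By Lemma 6(b), the event $\mathcal E=\{v(F')\le m/2\}$ fails with probability at most $2^{-m/2}e^{120\omega}=e^{-\Omega(n)}$.

Put $p(T)=u^{|T|}(4D/m)^{v(T)-1}$. On $\mathcal E$, every factor of $(m)_{v(F')}$ is at least $m/2$. So $W(F')\le p(T)W(F'\setminus T)$ for every component $T$ of $F'$. Deleting prescribed components is injective. It follows that, for node-disjoint connected subgraphs $T_1,\dots,T_l$,
$$
\mathbb P(\mathcal E,\ T_1,\dots,T_l\text{ are components of }F')\le\prod_ip(T_i).\tag{5}
$$
By Lemma 6(a), the sum of $p(T)$ over non-crystals with $v$ nodes through a given node is at most $(4\omega/m)^{v-1}\le n^{-2\theta(v-1)}$.

Let $V$ be the number of nodes in large components. By (5),
$$
\mathbb E[n^{\theta V};\mathcal E]\le\Big(1+\sum_{v>K_0}n^{-\theta(v-2)}\Big)^n\le e.
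$$
So condition 1 fails on $\mathcal E$ with probability at most $en^{-\theta K}$.

Now fix a small type $T$ that occurs in $x'$. We have $p(T)d_T(x')\le n^{-2\theta}$. Let $r$ be the least integer exceeding both $K$ and $n^{-\theta}N_T(x')/d_T(x')$. By (5),
$$
\mathbb P(\mathcal E,\ r_T\ge r)\le\big(eN_T(x')p(T)/r\big)^r\le(en^{-\theta})^K.
$$
For large $C_0$, these $O(1)$ failure probabilities add up to at most $\delta/8$. ∎

### A.3 Counting Typical Subgraphs

We use two standard facts.

- (Penrose, 1967) For any graph, the sum of $(-1)^{|\Gamma|}$ over its connected spanning subgraphs $\Gamma$ is at most its number of spanning trees in absolute value.
- (Kotecký and Preiss, 1986) Suppose that nonempty subsets $U$ of a finite set have complex weights $\zeta(U)$ with $\sum_{U\ni i}|\zeta(U)|e^{|U|}\le1$ for all $i$. Then the sum of $\prod\zeta(U)$ over families of disjoint subsets is nonzero.

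**Lemma 9.** *Suppose that $D$ is fixed or $\delta\ge n^{-\log n}$. If $G$ is typical for $x$, then $N_G(x)$ can be computed deterministically to relative error $\delta/4$ in time $\operatorname{poly}(n/\delta)$. The output depends only on the isomorphism classes of $G$ and $x$.*

*Proof.* Split $G$ into its $j$ crystals, the part $G_1$ formed by the small types with $r_T>K$, and the rest $G_0$. Then $v(G_0)=O(K)$. The three parts share no component type. So, if $x$ has $a$ crystals,
$$
N_G(x)=\binom aj\sum_{F_0\subseteq x',\ F_0\cong G_0}N_{G_1}(x''),\tag{6}
$$
where $x''$ is $x'$ with the nodes of $F_0$ removed. All $F_0$ can be listed in time $n^{O(K)}=\operatorname{poly}(n/\delta)$ by trying every map from the nodes of $G_0$.

For each type $T$ in $G_1$, typicality gives $Kd_T(x')\le n^{-\theta}N_T(x')$. Hence $N_T(x'')\ge N_T(x')/2$. Draw independent uniform copies $X_1,\dots,X_r$ in $x''$, with $r_T$ of them of type $T$. Here $r\le n$. Then
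$$
N_{G_1}(x'')=\Xi\prod_T\frac{N_T(x'')^{r_T}}{r_T!},\qquad \Xi=\mathbb P(X_1,\dots,X_r\text{ are node-disjoint}).
$$
A copy $X_i$ of type $T$ meets a given set of at most $K_0$ nodes with probability at most $p_i=2K_0d_T(x')/N_T(x')$. By typicality, $P=\sum_ip_i=O(n^{-\theta})$.

For $U\subseteq\{1,\dots,r\}$ with $|U|\ge2$, put $\zeta(U)=\mathbb E\sum_\Gamma(-1)^{|\Gamma|}$. Here $\Gamma$ ranges over connected graphs on $U$ all of whose edges join intersecting copies. Define
$$
\Xi(z)=\sum_{\{U_1,\dots,U_l\}\text{ disjoint}}\ \prod_{i=1}^l\zeta(U_i)z^{|U_i|-1}.
$$
Inclusion–exclusion and independence give $\Xi(1)=\Xi$. Also $\Xi(0)=1$, and the degree is at most $n$.

Fix $i\in U$ and a tree on $U$. Revealing the copies outward from $i$ shows that all edges of the tree join intersecting copies with probability at most $\prod_{i'\in U\setminus\{i\}}p_{i'}$. Penrose's inequality and Cayley's formula give
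$$
\sum_{U\ni i,\ |U|=v}|\zeta(U)|\le\frac{v^{v-2}P^{v-1}}{(v-1)!}\le(eP)^{v-1}.
$$
By the Kotecký–Preiss criterion, $\Xi(z)\ne0$ for $|z|\le n^{\theta/2}$. Factoring $\Xi(z)$ over its roots shows that the Taylor polynomial of $\log\Xi(z)$ of order $J$ has error at most $n^{1-\theta J/2}$ at $z=1$. So $J=O(K)$ suffices.

This Taylor polynomial is determined by the coefficients of $\Xi(z)$ up to order $J$. Each term in those coefficients involves at most $2J$ indices. We enumerate the indices, their partitions and the corresponding copies, and evaluate each alternating sum by the usual recursion over subsets of $U$. This takes time $n^{O(J)}$ in exact rational arithmetic. The result depends only on the isomorphism class of $x''$. We exponentiate it with a fixed rounding rule and substitute into (6). ∎

**Proof of Theorem 2.** Index the features by the classes $G$ that have at most $n$ nodes, have degrees at most $D$, and satisfy condition 1. Such a class is specified by $O(1)$ multiplicities and a graph on at most $K$ nodes. The number of these graphs is at most $\min\{2^{O(K^2)},n^{O(DK)}\}$, which is $\operatorname{poly}(n/\delta)$ under the assumption of Lemma 9. Canonical forms and automorphism counts of the components can be found by brute force within the same bound.

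Let $\tilde N_G(x)$ be the output of Lemma 9 if $G$ is typical for $x$, and zero otherwise. Suppose that $\delta\ge8e^{-c_1n}$, which includes the range $\delta\ge n^{-\log n}$. By Lemma 8 and symmetry, the classes typical for both $x$ and $y$ carry at least a fraction $1-\delta/2$ of (3). All terms are nonnegative, so
$$
1-\delta\le(1-\delta/2)(1-\delta/4)^2\le\frac{\langle\phi(x),\phi(y)\rangle}{k_\beta(x,y)}\le(1+\delta/4)^2\le1+\delta.
$$

For the approximation scheme under (E1), it remains to treat $\delta<8e^{-c_1n}$. Then all $2^{O(n)}=\operatorname{poly}(1/\delta)$ subgraphs of $x$ and $y$ can be listed. Canonical forms and automorphism counts of bounded-degree graphs take polynomial time (Luks, 1982; Babai and Luks, 1983), so (3) can be evaluated directly. ∎

## B Short Length Scales

When two graphs have equally many nodes and edges, the *loss* $\ell(\sigma)$ of a bijection is the number of edges it maps to non-edges. This also equals the number of edges of the target graph that it misses. In this case $k_\beta(x,y)=\mathbb E_\sigma e^{-2\beta\ell(\sigma)}$.

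Write $\alpha$ for the independence number. A set of $\alpha(y)+M$ nodes spans at least $M$ edges of $y$. Consequently,
$$
\ell(\sigma)\ge\alpha(x)-\alpha(y)\quad\text{for every }\sigma.\tag{7}
$$

### B.1 The Source Problem

**Lemma 10.** *For every $\xi>0$ there is $g>0$ such that the following is NP-hard. Given cubic graphs $X,Y$ on $s$ nodes and an integer $M\in[gs,s]$, distinguish between*

- *YES: some bijection has loss at most $\xi M$;*
- *NO: $\alpha(X)-\alpha(Y)\ge M$.*

*Proof.* We use the theorem of Håstad (2001) in its bounded-occurrence form (see Chlebík and Chlebíková, 2006). For every small $\xi'>0$ there is a constant $B$ with the following property. Given a system $Az=b$ of $E$ equations over $\mathbb F_2$, each in three distinct variables and with each variable in at most $B$ equations, it is NP-hard to distinguish $\operatorname{opt}(b)\ge(1-\xi')E$ from $\operatorname{opt}(b)\le(1/2+\xi')E$. Here $\operatorname{opt}(b)$ is the largest number of equations satisfied by one assignment.

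Build a graph as follows.

- For each equation $j$, take a clique on four nodes $\mathsf A_{j,a}$, one for each satisfying assignment $a$ of its variables.
- For each variable $i$ of equation $j$ and each $c\in\mathbb F_2$, take two adjacent nodes $\mathsf P_{j,i,c}$ and $\mathsf V_{j,i,c}$.
- Join $\mathsf A_{j,a}$ to $\mathsf P_{j,i,a_i}$. Join $\mathsf V_{j,i,0}$ to $\mathsf V_{j',i,1}$ for all equations $j,j'$ containing $i$.

Its independence number is $6E+\operatorname{opt}(b)$. For the lower bound, given an assignment $z$, take all $\mathsf V_{j,i,z_i}$, all $\mathsf P_{j,i,z_i+1}$, and the $\mathsf A$-node agreeing with $z$ in each satisfied equation. For the upper bound, take a maximum independent set. If it misses a pair $\mathsf P,\mathsf V$, insert $\mathsf P$ and delete its at most one neighbor in the set. Once every pair is met, the chosen $\mathsf A$-nodes agree on shared variables.

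Next we make the graph cubic. Order the neighbors of $\mathsf A_{j,a}$ as $\mathsf A_{j,a+011},\mathsf A_{j,a+101},\mathsf A_{j,a+110}$, followed by its $\mathsf P$-neighbors in order of $i$. Order those of $\mathsf V_{j,i,c}$ as $\mathsf P_{j,i,c}$, followed by its $\mathsf V$-neighbors in order of $j'$. Replace each $\mathsf A$- or $\mathsf V$-node of degree $l$ by a path on $2l-1$ nodes, attaching its edges in order at the odd positions. This increases $\alpha$ by exactly $l-1$: the only independent $l$-set of the path consists of the odd positions, while the $l-1$ even positions are always available.

All degrees are now two or three. Take two copies of the graph. For each node of degree two, add two triangles joined by two disjoint edges, and join their two remaining nodes to the two copies of that node, one each. Each such gadget increases $\alpha$ by exactly two. The resulting graph $\Gamma(b)$ is cubic, has $O_B(E)$ nodes, and $\alpha(\Gamma(b))-2\operatorname{opt}(b)$ does not depend on $b$.

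Adding an assignment $z$ to all labels respects the neighbor orders, so $\Gamma(b)\cong\Gamma(b+Az)$. Flipping one coordinate $b_j$ moves only eight edges, after renaming $\mathsf A_{j,a}$ as $\mathsf A_{j,a+100}$.

Take $X=\Gamma(0)$, $Y=\Gamma(b)$ and $M=\lceil E/2\rceil$. If $\operatorname{opt}(b)\ge(1-\xi')E$, some bijection has loss at most $8\xi'E$. If $\operatorname{opt}(b)\le(1/2+\xi')E$, then $\alpha(X)-\alpha(Y)\ge(1-2\xi')E$. A small enough $\xi'$ proves the claim. ∎

### B.2 Alignment of the Cliques

Assume (H1), and define $\beta_0$ by $e^{\beta_0q}=(1+\varepsilon)\gamma_Dn$. Since $\gamma_D^D\le1/(4\,D!)\le2^{-D}$, Lemma 6 applies at $\beta_0$. Let $\eta$ and $\omega$ be as in that lemma.

**Lemma 11.** *Let $X,Y$ have $s$ nodes, where $2\le s\le\omega$, and equally many edges. Suppose that they have degrees at most three and girth at least six. Form $x,y$ by adding $N$ disjoint copies of $K_q$ to each, where $n=s+qN$, and put $Q=N!\,(q!)^N/n!$. If every bijection from $x$ to $y$ has loss at least $M$, where $M\le s$, then*
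$$
k_\beta(x,y)\le Q\,s^{Cs}e^{-\eta\beta M/3}\qquad\text{for all }\beta\ge\beta_0.
$$

*Proof.* Since $k_\beta\le e^{-2(\beta-\beta_0)M}k_{\beta_0}$, we may take $\beta=\beta_0$. Then $\Lambda=\Theta(n)$. Group the permutations by the number $i$ of cliques that are not mapped onto cliques. This gives
$$
\frac{k_\beta(x,y)}Q=\sum_{i=0}^NB_i,\qquad B_i=\binom Ni\frac1{i!\,(q!)^i}\sum_\sigma\Lambda^{-2\ell(\sigma)/q}.
$$
Here $\sigma$ ranges over bijections from $x'=X\sqcup iK_q$ to $y'=Y\sqcup iK_q$ that map no clique onto a clique. Each has loss at least $M$. Put $m=s+qi$.

Each of the $i$ cliques loses at least $D$ edges. This is clear if its image meets two components of $y'$. Otherwise the image lies in $Y$, where it spans at most $q-1$ edges if $q\le5$, and at most $3q/2$ edges if $q\ge6$. Both bounds are at most $\binom q2-D$.

*Case $i<s$.* From $\ell\ge\max\{Di,M\}$ and $4D\ge3q$ we get $2\ell/q\ge i+2M/(3q)$. Also $\binom Ni\le(C\Lambda)^i$. Hence
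$$
B_i\le C^s\,((q+1)s)!\;e^{-2\beta M/3}.
$$

*Case $s\le i\le n^{1-\eta/2}$.* Now $m\le(q+1)i$. Fix the set of preserved edges in each clique, for which there are at most $C^i$ choices. Suppose that in one clique $l$ edges are lost and the preserved edges form $r$ components, counting isolated nodes. This clique can be mapped in at most $m^rD^q$ ways. Once all cliques are mapped, the nodes of $X$ can be mapped in $s!$ ways.

Since $\binom Ni/i!\le(e^2n/i^2)^i$, each clique contributes to $B_i$ a factor of at most
$$
C\,n^{1-2l/q}\,i^{r-2}.
$$
If $r\le2$, then $l\ge D$ bounds this by $Cn^{-1/2}$. If $r\ge3$, applying (4) to each component gives $l\ge q(r-1)/2$. The factor is then at most $C(i/n)^{r-2}\le Cn^{-\eta/2}$. Thus $B_i\le s!\,n^{-\eta i/3}$, and these terms sum to at most $2\,s!\,n^{-\eta M/3}$.

*Case $i>n^{1-\eta/2}$.* The edges preserved by $\sigma$ contain no crystal. Expanding as in Proposition 1 gives
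$$
\sum_\sigma\Lambda^{-2\ell(\sigma)/q}\le e^{-2\beta|x'|}\,m!\,Z^\circ(x',y')\le\Lambda^{-Di}\,(qi)!\,n^se^{120\omega}.
$$
By Lemma 7,
$$
B_i\le R(N,i)\,n^se^{120\omega}\le(1+\varepsilon)^{-Di}n^{s+O(1)}e^{120\omega}\le n^{-s-1}.
$$
The last step uses $s\le\omega$ and $i/(\omega\log n)\to\infty$.

Adding the three cases and using $e^\beta\le n$ proves the lemma. ∎

For a cubic graph $X$ on $s$ nodes, define $\hat X\in\mathcal U_{n,D}$ as follows. Subdivide each edge twice, add fewer than $q$ isolated nodes, and fill the remaining nodes with copies of $K_q$. The part outside the cliques has $4s+O(1)$ nodes and girth at least nine, so it has the form required in Lemma 11. Subdividing an edge twice increases $\alpha$ by one. Hence $\alpha(\hat X)-\alpha(\hat Y)=\alpha(X)-\alpha(Y)$ for cubic graphs of the same size.

### B.3 The Hardness Results

**Proposition 12.** *Assume (H1) or (H2), and let $\beta_0$ be the least $\beta$ that the condition allows. For small enough $\xi$, there is a polynomial-time reduction from the problem of Lemma 10 that outputs $x,y\in\mathcal U_{n,D}$, a number $Q>0$, and an integer $J$ with $\beta_0J\ge n^{\Omega(1)}$. For all $\beta\ge\beta_0$,*
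$$
\text{YES}\ \Rightarrow\ k_\beta(x,y)\ge Qe^{-\beta J},\qquad\text{NO}\ \Rightarrow\ k_\beta(x,y)\le Qe^{-2\beta J}.
$$
*Under (H1), also $Q\ge1/n!$ and $J\le n$.*

*Proof.* We may assume that $s$ is large. Take $n=s^A$, where $A$ is a large integer constant chosen after $\xi$ and $g$.

*Condition (H1).* Take $x=\hat X$, $y=\hat Y$, $Q$ as in Lemma 11, $J=\lfloor\eta M/12\rfloor$ and $\xi\le\eta/100$.

In the YES case, the given bijection extends to the subdivided graphs with loss at most $3\xi M$. It extends to the cliques without further loss in $N!\,(q!)^N$ ways. So $k_\beta(x,y)\ge Qe^{-6\beta\xi M}\ge Qe^{-\beta J}$.

In the NO case, (7) and Lemma 11 give $k_\beta(x,y)\le Qs^{O(s)}e^{-\eta\beta M/3}$. Since $M\ge gs$ and $\beta_0=\Omega(A\log s)$, the factor $s^{O(s)}$ is at most $e^{\eta\beta M/6}$ for large $A$.

*Condition (H2).* Let $D_0$ be a large constant depending only on $\varepsilon$. If $D\le D_0$, then (H2) implies (H1). We choose $\xi$ and $A$ to suit these finitely many degrees as well.

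Let $D>D_0$. Put $b=\lfloor D/3\rfloor$, $L=\log(n/b)$ and $c=\varepsilon/4$. Then (H2) gives
$$
\varepsilon\log n\le L\le3(1-c)\beta b.\tag{8}
$$
Form $x,y$ from $X,Y$ by replacing each node with $b$ copies and each edge with a complete bipartite graph. Call these $sb$ nodes *active*, and add $n-sb$ isolated nodes. This is possible for $A\ge1/\varepsilon$. Take $Q=e^{-sb(L+1)}$, $J=\lfloor cMb^2/2\rfloor$ and $\xi\le c/5$.

In the YES case, a uniform permutation maps the groups of copies according to the given bijection with probability at least $(b!)^sn^{-sb}\ge Q$. Its loss is then at most $\xi Mb^2$. So $k_\beta(x,y)\ge Qe^{-\beta J}$.

Consider the NO case. For $\rho\in[0,1]^s$ we have
$$
\sum_v\rho_v-\sum_{vw\in Y}\rho_v\rho_w\le\alpha(Y),
$$
because the left side is multilinear and the bound holds on $\{0,1\}^s$. So any $b\alpha(X)$ active nodes of $y$ span at least $Mb^2$ edges. The graph $x$ has an independent set of size $b\alpha(X)+n-sb$, whose image always contains that many active nodes. Hence every permutation has $\ell\ge Mb^2$.

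If exactly $z$ active nodes are mapped to isolated nodes, then also $\ell\ge3bz/2$. Combining the two bounds by (8) gives $2\beta\ell\ge2c\beta Mb^2+Lz$. This value of $z$ has probability at most
$$
2^{sb}(sb/n)^{sb-z}\le(2s)^{sb}e^{-L(sb-z)}.
$$
Summing over $z$ gives $k_\beta(x,y)\le Q\,(4es)^{sb}e^{-2c\beta Mb^2}$. By (8), $\beta Mb^2\ge(g\varepsilon/3)\,sb\log n$. For large $A$, the factor $(4es)^{sb}$ is therefore at most $e^{c\beta Mb^2}$.

In both constructions $\beta_0J=\Omega(s)=n^{\Omega(1)}$. ∎

**Proof of Theorem 3.** An estimate of $\log k_\beta(x,y)$ with error less than $\beta_0J/3$ distinguishes the two cases of Proposition 12. ∎

**Proof of Theorem 4.** Let $s$ be an even integer of order $n^a$, for a small constant $a>0$, and put $M=\lceil s/20\rceil$. There are $s^{3s/2-o(s)}$ labeled cubic graphs on $s$ nodes (Bender and Canfield, 1978), hence at least $s^{s/2-o(s)}$ isomorphism classes. The map $X\mapsto\hat X$ is injective on these classes.

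If some bijection from $\hat X$ to $\hat Y$ has loss less than $M$, then a copy of $\hat Y$ arises from $\hat X$ by editing at most $2M$ pairs of nodes. These pairs touch at most $4M$ cliques, which by symmetry may be taken to be the first $4M$. So for each $X$ this happens for at most $(Cs)^{4M}=s^{s/5+o(s)}$ classes $Y$. We can therefore greedily choose $2^s$ graphs $\hat X$ such that every bijection between two of them has loss at least $M$.

For small $a$, Lemma 11 bounds the off-diagonal entries of their kernel matrix by $4^{-s}Q$. The diagonal entries are at least $Q$, by the automorphisms that permute the cliques and their nodes. This matrix remains strictly diagonally dominant when its entries are changed by factors of at most two. Hence the changed matrix has rank $2^s$. ∎

## C Matérn Kernels

**Proof of Theorem 5.** The operator $e^{-t\boldsymbol\Delta}$ has entries $(e^{-t}\cosh t)^d\tanh(t)^{|x\oplus y|}$. The Matérn operator is proportional to $\int_0^\infty t^{\nu-1}e^{-2\nu t/\kappa^2}e^{-t\boldsymbol\Delta}\,dt$. Therefore
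$$
k_{\nu,\kappa}=\int k_{\beta(t)}\,\pi(dt),\qquad e^{-\beta(t)}=\tanh t,
$$
for a probability measure $\pi$ described as follows. Let $T$ have the Gamma distribution with shape $\nu$ and rate $B=2\nu/\kappa^2+d$. Then $\pi$ is the law of $T$ reweighted by $\cosh(t)^d$.

This weight is increasing and at least one. So $\pi$ stochastically dominates the law of $T$, and $\pi(S)\le\mathbb E[\cosh(T)^d;T\in S]$ for every Borel set $S$. Put $t_*=\mathbb ET=\kappa_{\rm eff}^2/2$ and $t_c=\kappa_c^2/2\ge n^{-1/4}$.

For $0\le m\le d$, the number $\Bbbk(m)=\int\tanh(t)^m\pi(dt)$ is the Matérn kernel of labeled graphs at Hamming distance $m$. Borovitskiy et al. (2023) express it as an explicit sum of $d+1$ terms involving Kravchuk polynomials, so it can be evaluated efficiently.

*The tractable side.* Put $t_0=(1+\varepsilon)t_c\le t_*/(1+\varepsilon)$. Condition (E1), with a different $\varepsilon$, holds for all $t\ge t_0$. Since $\nu\ge dt_*=\Omega(n^{7/4})$, the Chernoff bound for $T$ gives
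$$
\pi(t<t_0)\le e^{-\Omega(\nu)}\le e^{-n^{3/2}}.
$$
Let $\tilde k_\beta$ be the kernel of Theorem 2 with accuracy $\delta/2$, and put $\tilde k=\int\tilde k_{\beta(t)}\pi(dt)$. The bound $\tilde k_\beta\le(1+\delta/2)k_\beta$ holds for every $\beta$, by the upper bound on $\tilde N_G$. The lower bound holds for $t\ge t_0$. Since $k_{\beta(t)}(x,y)$ is nondecreasing in $t$, the range $t<t_0$ carries at most a fraction $e^{-n^{3/2}}$ of $k_{\nu,\kappa}(x,y)$. So $\tilde k$ has relative error at most $\delta$.

To obtain features, write
$$
\tilde k(x,y)=\sum_G\tilde N_G(x)\tilde N_G(y)H_G(|x|,|y|),\qquad H_G(a,b)=\int e^{-\beta(t)(a+b)}w_{\beta(t)}(G)\,\pi(dt).
$$
Only $|G|\le a,b\le Dn/2$ are needed. Each $H_G$ is a positive semidefinite matrix of order $O(n)$. Expanding $(e^{2\beta}-1)^{|G|}$ expresses its entries through the values $\Bbbk(m)$ with $0\le m\le Dn$. Factoring these matrices gives the feature map.

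*The hard side.* Put $t_0=(1-\varepsilon)t_c$. Then (H1) holds for all $t\le t_0$, and $\nu\le(1-\varepsilon)Bt_0$. We claim that
$$
\pi(t>t_0)\le e^{-n^{3/2}}.\tag{9}
$$
Choose constants $\vartheta\in(0,1)$ and $\rho>0$ with $\rho-(1-\varepsilon)\log(1-\vartheta)<\vartheta$. For $t\le\rho$ we have $\cosh(t)^d\le e^{\rho Bt}$. The range $t_0<t\le\rho$ therefore has mass at most
$$
\mathbb E[e^{\rho BT};T>t_0]\le e^{-(\vartheta-\rho)Bt_0}(1-\vartheta)^{-\nu}=e^{-\Omega(dt_c)}.
$$
For $t>\rho$ we have $\cosh(t)^d\le e^{dt-\Omega(d)}$. Also
$$
\log\mathbb Ee^{dT}=\nu\log\Big(1+\frac{d\kappa^2}{2\nu}\Big)\le\min\{d\kappa^2/2,\ O(\nu\log n)\}=O(dt_c\log n)=o(d).
$$
Here we used $1/t_*=2/\kappa^2+d/\nu$, which gives $\min\{\kappa^2/2,\nu/d\}\le2t_*$. This proves (9).

Take $x,y,Q,J$ from Proposition 12. Since $\nu\ge1/2$, the Paley–Zygmund inequality gives $T\ge t_*/2\ge n^{-O(1)}$ with constant probability. Hence $\Bbbk(J)\ge n^{-O(n)}$, and so $Qe^{-\beta_0J}\Bbbk(J)\ge n^{-O(n)}$. The mass in (9) is negligible in comparison. Integrating the bounds of Proposition 12 gives
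$$
\text{YES}\ \Rightarrow\ k_{\nu,\kappa}(x,y)\ge\tfrac12Q\,\Bbbk(J),\qquad\text{NO}\ \Rightarrow\ k_{\nu,\kappa}(x,y)\le2e^{-\beta_0J}Q\,\Bbbk(J).
$$
Polynomially many bits of precision suffice to compute $\Bbbk(J)$ within a factor two. This proves NP-hardness.

Finally, take the graphs from the proof of Theorem 4. Their Matérn kernel matrix has diagonal entries at least $Q$. By (9), its off-diagonal entries are at most $4^{-s}Q+e^{-n^{3/2}}\le2\cdot4^{-s}Q$. The rank bound follows as before. ∎
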